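# Sampling-Based Approximation Schemes for Many Products Sharing One Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the inventory problem in which $n$ products with random, nonstationary demands compete for one production capacity over $T$ periods, and the demand distributions are known only through samples. Approximation schemes are known for a single product. For many products, the known general methods take time exponential in $n$ or in $T$.

We give an approximation scheme whose running time is quasi-polynomial in both $n$ and $T$, for any fixed accuracy and any fixed bound on the ratio of the cost rates. Its policy never exceeds the capacity, and with high probability its expected cost is at most $1+\epsilon$ times that of the best adaptive policy. The number of samples is polynomial and does not depend on the distributions, which need only have finite means. The scheme extends to plants that feed distribution and assembly networks. It also extends to demands that depend arbitrarily on the past, at the price of an inverse-polynomial additive error. Finally, we show that no constant-factor approximation is possible in polynomial time when the cost rates are unrestricted, unless $\mathbf P=\mathbf{NP}$.

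## 1 Introduction

A plant makes $n$ products. In each period, the decision maker divides a limited capacity among them, and then the random demands arrive. Leftover stock incurs holding costs, and unmet demand is backlogged at a penalty. Unused capacity is lost. Ahead of a busy season, she must therefore decide how much to build early and in which products, knowing that stock of one product cannot be turned into another.

For one product, Cheung and Simchi-Levi [CS19] show that this problem is tractable in a strong sense. Polynomially many demand samples and polynomial time suffice to get within a factor $1+\epsilon$ of the optimal cost, whatever the demand distributions are. They contrast this with the apparent intractability of general multistage stochastic programs [SN05], and they ask whether such guarantees extend to a broader class of dynamic programs.

Their algorithm stores the derivative of a cost-to-go function of one variable. With $n$ products, that function has $n$ variables. Tabulating it takes time exponential in $n$, and the usual alternative, a sampled scenario tree, has size exponential in $T$.

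We show that both exponentials can be avoided while keeping the relative error guarantee and the distribution-free polynomial sample bound. To our knowledge, this is the first approximation scheme for the shared-capacity problem whose running time is subexponential in both $n$ and $T$, even when the distributions are given explicitly. We assume no symmetry among the products, no stationarity, no independence across products and no slack in the capacity.

### 1.1 Literature Review

The shared-capacity model goes back to Evans [Eva67]. DeCroix and Arreola-Risa [DA98] characterize the optimal policy for identical products and propose a heuristic for the general case. Glasserman [Gla96] and Janakiraman et al. [JNV18] analyze simple allocation rules for stationary systems in asymptotic regimes. For networks without production capacities, DeValve and Myles [DM25] prove approximation ratios for base stock policies.

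Much more is known for one product. Levi et al. [LPRS07, LRST08] obtain 2-approximations under correlated demands, without and with capacities, by balancing holding and backlog costs. Halman et al. [HKM+09] give a fully polynomial scheme for independent demands. Distribution-free sample bounds with relative error are due to Levi et al. [LRS07] without capacities and to [CS19] with them. Later work obtains much smaller sample bounds for additive error and bounded demands [XMX24, QSZ26].

General methods for multistage convex programs are usually exponential in the horizon [SS12] or in the dimension of the state [CDJ14, Lec26]. The exceptions closest to our work are due to Cetin, Chen and Goldberg [CCG25] and to Zhang and Jaillet [ZJ25]. They run a gradient method on the whole scenario tree, and use recursive simulation to evaluate only the coordinates that are needed. For suitably normalized problems they reach additive error $\epsilon T$ with work exponential in $\mathrm{poly}(1/\epsilon)$. We use their idea of recursive evaluation.

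Their guarantees do not yield ours, for two reasons. First, the optimal inventory cost can be arbitrarily small compared with the demands and capacities. Second, a lost unit of capacity can cause a backlog that lasts $T$ periods, so the Lagrange multipliers can be of order $T$. The standard bounds then call for polynomially many gradient steps, and recursive evaluation is exponential in the number of steps.

### 1.2 Our Approach

We show that polylogarithmically many steps suffice.

First, we treat idle capacity as an extra product. The capacity constraints then split into a cheap penalty and two families of hard constraints: cumulative quantities must be nondecreasing, and they must add up to at least the cumulative capacity.

Second, and this is the main step, we repair any plan that violates the hard constraints without looking into the future. The repair comes with a valid linear inequality whose violation pays for the repair. Its multipliers can be of order $T$, but they cancel, and its coefficients have conditional expectations of order only $\log T$.

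Third, we use these inequalities as gradients in a multiplicative update, whose error is proportional to the cost itself.

Fourth, for independent demands, we prove that an optimal plan lies in a region that can be found from samples and whose expected width is at most a polynomial times the optimal cost. This removes the remaining additive error, even for heavy-tailed demands.

Several ingredients have ancestors. Boosting an approximate dual solution to a near-optimal solution is an idea from transshipment [She17, Zuz23]. Our first repair adapts the balancing rule of [LPRS07], and our second is in the spirit of dual fitting for greedy set cover [Chv79]. The update is a variant of exponentiated gradient [KW97, GHS20]. The observation that rare scenarios add an almost decision-independent constant to the cost appears in [CCP05]. The contributions of this paper are the reformulation, the two nonanticipative dual constructions and the localization of an optimal plan.

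In §2 we give the model and the results. In §3 we construct the repair, and in §4 the scheme. In §5 we discuss hardness, and §6 concludes. The remaining proofs are in the appendices.

## 2 Problem Model and Our Contributions

### 2.1 The Data-Driven Shared-Capacity Model

The initial inventories $x_{i0}$ and the finite capacities $B_t\ge0$ are given. In each period $t=1,\dots,T$:

1. The decision maker orders real quantities $q_{it}\ge0$ with $\sum_{i=1}^n q_{it}\le B_t$.
2. She observes $\omega_t$, which includes the demand vector $D_t$.
3. The inventories become $x_{it}=x_{i,t-1}+q_{it}-D_{it}$.
4. She pays $\sum_i (h_{it}x_{it}^++b_{it}x_{it}^-)$.

Here $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. Products are measured in units of capacity, and costs are scaled so that $1\le h_{it},b_{it}\le\kappa$. All demands have finite means.

A policy may base its period-$t$ orders on the whole history $\omega_{<t}$. We write $\mathrm{OPT}$ for the infimum of the expected total cost, and call a policy *$(1+\epsilon)$-optimal* if its expected cost is at most $(1+\epsilon)\mathrm{OPT}$. We consider two settings.

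* **Independent periods.** As in [CS19], $\omega_t=D_t$, the vectors $D_1,\dots,D_T$ are independent, and we can draw samples of each. The products may be arbitrarily correlated within a period.
* **Dependent periods.** The process $\omega$ is arbitrary and may include forecasts. A simulator maps a history and a random seed to a complete path that extends the history and has the correct conditional law. Seeds can be reused.

The first setting is a special case of the second: a seed is a sampled demand path, and the simulator appends its remaining periods to the history. Running times count arithmetic operations, comparisons and simulator calls. The norm $\|\cdot\|$ is always the sum of the absolute values of all entries.

### 2.2 Cumulative Plans

We reformulate the model as an instance of the following problem. Offsets and multiple groups are needed only for networks. On a first reading, take all offsets to be zero, $H=T$, and a single group.

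**Definition 2.1.** A *tracking problem* has $H$ periods, a finite set $I$ of rows with offsets $o_i\in\{0,\dots,H-T\}$, and at most $|I|$ demands per period. Some rows form disjoint *groups* $G$, each with a common offset and given targets $C_{Gt}$.

A *plan* is a matrix $Y=(Y_{it})_{i\in I,\,t\le T}$. A random plan is *adapted* if $Y_{it}$ is a function of $\omega_{<t+o_i}$. A plan is *monotone* if $0\le Y_{i1}\le\dots\le Y_{iT}$ for every $i$. Let $\mathcal C$ be the set of monotone plans satisfying
$$\sum_{i\in G}Y_{it}\ge C_{Gt}\quad\text{for all }G,t. \tag{2.1}$$
The goal is to minimize $\mathbb E F(Y,D)$ over adapted plans in $\mathcal C$. For some $M,\chi\ge1$, the cost $F$ satisfies:

* **(F1)** $F$ is convex and $M$-Lipschitz in $Y$, and $MT$-Lipschitz in $D$.
* **(F2)** There is a plan $\Sigma(D)$ with $F(\Sigma(D),D)=0$ and $\|Y-\Sigma(D)\|\le\chi F(Y,D)$ for all $Y$.

We require that $F$, a subgradient of $F$, and $\Sigma$ be computable in polynomial time. We often omit the argument $D$.

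For the model of §2.1, let $Y_{it}$ be the cumulative planned production of product $i$, and let an extra row $Y_{0t}$ be the cumulative planned idle capacity. All $n+1$ rows form one group, with targets $C_t=\sum_{s\le t}B_s$. Put
$$x_{it}=x_{i0}+Y_{it}-\sum_{s\le t}D_{is},\qquad e_t=\sum_{i=0}^nY_{it}-C_t,$$
$$F(Y,D)=\sum_{i\ge1,\,t}\big(h_{it}x_{it}^++b_{it}x_{it}^-\big)+\kappa\sum_t|e_t|. \tag{2.2}$$

A plan may run ahead of the capacity, because the excess can wait in a queue. It may not fall behind, because every unit of capacity must be assigned, possibly to idleness, when it becomes available.

**Lemma 2.2.** *The cost (2.2) satisfies (F1) and (F2) with $M=2\kappa$ and $\chi=2$. The tracking problem has value $\mathrm{OPT}$. Every adapted $Y\in\mathcal C$ can be converted online, in polynomial time, into feasible orders that cost at most $F(Y)$ on every path. With independent periods, we also have:*

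* **(F3)** *$\min_a\mathbb E|D_{is}-a|\le\mathrm{OPT}$ for every $i$ and $s$.*

### 2.3 Main Results

Throughout, $\epsilon,\gamma,\delta\in(0,1)$, and all implied constants are absolute.

**Theorem 2.3.** *Suppose the periods are independent, and let $N=n+T+\kappa+1/\epsilon+\ln(1/\delta)$. There is an algorithm that draws $N^{O(1)}$ demand samples and returns a feasible policy that is $(1+\epsilon)$-optimal with probability at least $1-\delta$. The orders of the policy in any period are computed from the history in time*
$$\exp\!\big(O(\kappa^2\epsilon^{-2}\log^5N)\big). \tag{2.3}$$

Neither bound depends on the distributions, the capacities or the initial inventories. The running time stays quasi-polynomial when $\kappa$ and $1/\epsilon$ are polylogarithmic in $nT$.

**Theorem 2.4.** *Suppose the periods are dependent, let $Q=\sum_tB_t$, and add $1/\gamma$ to $N$. There is an algorithm that draws $N^{O(1)}$ seeds and returns a feasible policy whose expected cost is at most $(1+\epsilon)\mathrm{OPT}+\gamma Q$ with probability at least $1-\delta$. Its orders are computed in time (2.3).*

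In particular, $\gamma$ can be any inverse polynomial in $nT$ without changing the form of the running time.

Both theorems extend to the following *network model* with $n$ items.

* One unit of item $i$ consumes $a_{ji}\in\{0\}\cup[1,\infty)$ units of item $j$, and this relation is acyclic.
* Items without inputs are partitioned among plants. The items of a plant share its capacity in each period. The other items have no capacity limit.
* Items that are inputs to others are *components*, and their stock must stay nonnegative. The remaining *end items* face demand, which may be backlogged.
* Item $i$ is ordered in periods $o_i+1,\dots,o_i+T$. An order consumes its inputs at once and arrives $L_i$ periods later. The offsets agree within a plant, and $o_i=o_j+L_j$ whenever $a_{ji}>0$, so upstream items start one lead time earlier.
* End item $i$ faces demand in periods $o_i+1,\dots,o_i+T+L_i$. Each item's stock or backlog is charged, at rates in $[1,\kappa]$, in the $T$ periods in which its orders arrive.

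Let $H$ be the last period and $A=(a_{ji})$. Let $\lambda$ be the largest column sum of $\sum_{k\ge0}A^k$, which counts the units that go into one unit of an item, itself included. For example, a multi-product plant that supplies any number of retailers through a warehouse has $\lambda=2$.

**Theorem 2.5.** *Theorems 2.3 and 2.4 hold for the network model, with $H+\lambda$ added to $N$, with $\kappa^2\lambda^8$ in place of $\kappa^2$ in (2.3), and with $Q$ equal to the total capacity plus the total initial stock of components.*

Our running times are pseudo-polynomial in the exponent, through $\kappa$. For one product with explicit distributions, a polynomial dependence on $\log\kappa$ is achievable [HKM+09]. For many products it is not, unless $\mathbf P=\mathbf{NP}$.

**Lemma 2.6.** *Fix any $\rho\ge1$. When the cost rates are written in binary, computing the first-period orders of a $\rho$-optimal policy for the model of §2.1 is $\mathbf{NP}$-hard. This holds even if the periods are independent and each $D_t$ takes at most two explicitly given values.*

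## 3 Repairing a Plan with a First Order Certificate

In §3.1 we describe how conditional expectations are estimated. In §3.2 we restore monotonicity, and in §3.3 we restore (2.1). In this section and in Theorem 4.1,
$$N=|I|+H+M+\chi+1/\epsilon+1/\gamma+\ln(1/\delta).$$

A *corridor* is a pair of integrable, adapted, monotone plans $\underline Y\le\overline Y$ with $\overline Y\in\mathcal C$, computable from the history in polynomial time. Its *width* is the random variable $W=\|\overline Y-\underline Y\|$. We fix a corridor. A plan lies in it if $\underline Y\le Y\le\overline Y$, and lies *near* it if $\underline Y_{it}\le Y_{it}\le\overline Y_{it}+W$ for all $i,t$.

### 3.1 Passes and Estimation Errors

We draw, once and for all, independent *pools* of $m$ seeds each. The computation is a sequence of *passes*, and pass $p$ uses pool $p$.

Let $U(\omega)$ be the array of all quantities defined before pass $p$, as a function of the complete path $\omega$. In pass $p$, for each period $s$, we extend the history $\omega_{<s}$ with each seed of pool $p$, and we evaluate $U$ recursively on the $m$ resulting paths. We write $\hat{\mathbb E}_{it}$ for the average over these paths when $s=t+o_i$, and $\mathbb E_{it}$ for the true conditional expectation given $\omega_{<s}$. Expectations are over $\omega$ with the pools held fixed, unless we say otherwise.

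Each pass calls the earlier computation $1+Hm$ times. If the remaining work is polynomial, then $p$ passes take time
$$(1+Hm)^p\,(Nm)^{O(1)}. \tag{3.1}$$
An adapted quantity can be computed online, since its value is the same for every extension of the current history.

Let $q=\lceil\ln(1/\delta)\rceil$. Call a function $\zeta$ of $\omega$ and the pools *small* if, for every $\omega$, its $L^q$ norm over the pools is at most $N^{O(1)}m^{-1/3}$. By Minkowski's inequality, smallness is preserved by conditional expectation, by multiplication by $N^{O(1)}$, and by sums of $N^{O(1)}$ terms. We write
$$a\preceq b\quad\text{if}\quad a\le b+\mathbb E[\zeta W]\ \text{ for some small }\zeta\ge0 .$$

**Lemma 3.1.** *In each pass and for each $i,t$, the supremum of $|\hat{\mathbb E}_{it}f-\mathbb E_{it}f|$ over each of the following classes is small:*

1. *a single function of $U$ that is bounded by $N^{O(1)}$;*
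2. *all monotone functions, with values in $[0,1]$, of one entry of $U$;*
3. *the indicators of $\{Y_{ir}\le z_i,\ \sum_{j\in G}\max(z_j,Y_{jr})<C_{Gr}\}$ for $z\in\mathbb R^G$, where the plan $Y$ in $U$, the group $G\ni i$ and $r$ are fixed.*

*Moreover, if $a\preceq b$, then $a\le b+N^{O(1)}m^{-1/3}\mathbb EW$ with probability at least $1-\delta$ over the pools.*

The same pool serves every history. This is why the number of samples is polynomial even though the running time is not.

### 3.2 Restoring Monotonicity

**Definition 3.2.** An *$\alpha$-certificate* is a random affine function $\ell(Z)=\ell(0)+\langle g,Z\rangle$ with two properties.

* It is a combination of the functions $Z_{it}-Z_{ir}$ (for $t<r$) and $C_{Gt}-\sum_{i\in G}Z_{it}$, with multipliers in $[0,N^{O(1)}]$.
* For all $i,t$, we have $|\mathbb E_{it}g_{it}|\le\alpha+\zeta$, where $\zeta$ is small.

The multipliers may depend on the whole path. A certificate is nonpositive on $\mathcal C$. Moreover, conditioning entry by entry shows that adapted plans $Y,Y'$ near the corridor satisfy
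$$\mathbb E\ell(Y')\preceq\mathbb E\ell(Y)+\alpha\,\mathbb E\|Y'-Y\|. \tag{3.2}$$

**Lemma 3.3.** *Given an adapted plan $Y$ in the corridor, one pass produces an adapted monotone plan $X$ in the corridor and a 1-certificate $\ell$ with $\mathbb E\|X-Y\|\preceq4\,\mathbb E\ell(Y)$.*

The plan $X$ balances its present shortfall below $Y$ against its future excess above $Y$. The certificate matches each future excess to the earlier periods that caused it. The proof is in Appendix C.

### 3.3 Restoring the Covering Constraints

Let $R(Y)=\sum_{G,t}(C_{Gt}-\sum_{i\in G}Y_{it})^+$ be the total deficit of a plan. Removing one unit of deficit may cost as much as $T$, because a row that is raised can never be lowered. We therefore put a price $\theta$ on the deficit, and raise rows only while this is profitable in expectation.

**Lemma 3.4.** *Let $Y$ be an adapted monotone plan near the corridor, and let $1\le\theta\le2T$. Two passes produce an adapted monotone plan $X\ge Y$ near the corridor and a 1-certificate $\ell$ such that:*

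1. *$\mathbb E\|X-Y\|\preceq\theta\,\mathbb ER(Y)$;*
2. *$\theta\,\mathbb ER(X)\preceq\mathbb E\ell(Y')$ for every adapted plan $Y'\le X$ near the corridor;*
3. *$X=Y$ if $\theta=1$, and $X\in\mathcal C$ if $\theta>T$.*

The proof is in Appendix D. When the price is doubled repeatedly, the certificate of each phase pays for the next phase. This gives the following theorem, proved in Appendix E.

**Theorem 3.5.** *Let $J=\lfloor\log_2T\rfloor+1$ and $\alpha=10J+4$. Given an adapted plan $Y$ in the corridor, $O(J)$ passes produce an adapted plan $X\in\mathcal C$ and an $\alpha$-certificate $\ell$ with*
$$\mathbb E\|X-Y\|\preceq\mathbb E\ell(Y).$$

## 4 A Quasi-Polynomial Time Approximation Scheme

Set
$$\Gamma=M(1+\alpha),\qquad \eta=\frac{\epsilon}{20\chi\Gamma},\qquad K=\Big\lceil\frac{\ln(1+1/\gamma)}{\eta^2}\Big\rceil,\qquad s_{it}=\gamma(\overline Y_{it}-\underline Y_{it}).$$

**Algorithm 1.**

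1. In one pass, compute an empirical median of $\Sigma_{it}$ under $\hat{\mathbb E}_{it}$. Let $c_{it}$ be its projection onto $[\underline Y_{it},\overline Y_{it}]$, and put $Y^1=c$.
2. For $k=1,\dots,K$:
   * Apply Theorem 3.5 to $Y^k$ to obtain $X^k\in\mathcal C$ and $\ell_k$.
   * Let $g^k$ be a subgradient of $F(\cdot,D)+M\ell_k$ at $Y^k$. In one pass, compute the projection $\hat g^k_{it}$ of $\hat{\mathbb E}_{it}g^k_{it}$ onto $[-\Gamma,\Gamma]$.
   * Let $Y^{k+1}_{it}$ be the projection onto $[\underline Y_{it},\overline Y_{it}]$ of
   $$Y^k_{it}-\frac{\eta}{\Gamma}\,\hat g^k_{it}\,\big(|Y^k_{it}-c_{it}|+s_{it}\big).$$
3. Return $X=\frac1K\sum_kX^k$.

**Theorem 4.1.** *Fix an adapted plan $Z\in\mathcal C$ in the corridor. For a suitable $m=N^{O(1)}$, Algorithm 1 returns an adapted plan $X\in\mathcal C$ such that, with probability at least $1-\delta$,*
$$\mathbb EF(X)\le(1+\epsilon)\,\mathbb EF(Z)+\gamma\,\mathbb EW .$$
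*It uses $N^{O(1)}$ seeds and time $\exp(O(\chi^2M^2\epsilon^{-2}\log^5N))$.*

The proof is in Appendix F. Since $1/\gamma$ enters the exponent only through its logarithm, we can afford a corridor whose expected width is polynomially larger than $\mathrm{OPT}$.

For independent periods such a corridor can be found from samples, although $\mathrm{OPT}$ itself cannot be estimated from them. The corridor is centered on a deterministic plan, and it widens after an unusual demand is observed.

**Lemma 4.2.** *Consider a tracking problem with independent periods and value $\mathrm{OPT}$ that satisfies (F3). Let $N_0=|I|+H+M+\chi$. From $N_0^{O(1)}\ln(2/\delta)$ samples, one can construct in polynomial time a corridor with the following properties, with probability at least $1-\delta$:*

* *$\mathbb EW\le N_0^{c_0}\,\mathrm{OPT}$, for an absolute constant $c_0$;*
* *the corridor contains an adapted plan $Z\in\mathcal C$ with $\mathbb EF(Z)=\mathrm{OPT}$.*

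The proof is in Appendix G.

*Proof of Theorem 2.3.* Use the tracking problem of Lemma 2.2, and apply Lemma 4.2 with confidence parameter $\delta/2$. With fresh samples, apply Theorem 4.1 with parameters $\epsilon/2$, $\delta/2$ and $\gamma=\epsilon/(2N_0^{c_0})$. With probability at least $1-\delta$, the result satisfies $\mathbb EF(X)\le(1+\epsilon)\mathrm{OPT}$. Lemma 2.2 converts it into a policy. ∎

*Proof of Theorem 2.4.* We may assume $Q>0$. Take $\underline Y\equiv0$ and $\overline Y\equiv Q$, so that $W=|I|TQ$. This corridor contains the cumulative plan of every feasible policy. Let $Z$ be the plan of a policy with cost at most $\mathrm{OPT}+\gamma Q/4$. Apply Theorem 4.1 with $\gamma/(2|I|T)$ in place of $\gamma$, and then Lemma 2.2. ∎

Theorem 2.5 follows in the same way from the analogue of Lemma 2.2 in Appendix H.

## 5 Insights for the Hardness Result

With many products, the demands can encode a random cut of a graph, so that the total backlog equals the size of the cut. The decision maker can free one unit of final-period capacity by making an expensive product early. If the final backlog cost is exponentially large, this is worthwhile exactly when some cut would otherwise overload the final period. Her first order therefore reveals the size of the maximum cut. Appendix I gives the details.

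When $\kappa$ is bounded, such rare events matter little to the decision. The proof of Lemma 4.2 makes this quantitative.

## 6 Conclusion

The distribution-free relative guarantees of [LRS07, CS19] do not require a low-dimensional state. For any number of products sharing a capacity, polynomially many samples and quasi-polynomial time suffice when the accuracy and the cost ratio are fixed.

The scheme is a complexity result: its exponent is far too large for practical use, and for one product the algorithm of [CS19] is much faster. We do not know whether polynomial time is possible for fixed $\epsilon$ and $\kappa$, or whether the additive term in Theorem 2.4 is necessary. Our proofs also rely on divisible quantities, and in networks they allow capacities only at the plants.

## A Proof of Lemma 2.2

Property (F1) is immediate. Let $\Sigma$ be the unique plan with $x=0$ and $e=0$. Then $Y_{it}-\Sigma_{it}=x_{it}$ for $i\ge1$, and $Y_{0t}-\Sigma_{0t}=e_t-\sum_{i\ge1}x_{it}$. Hence $\|Y-\Sigma\|\le2\|x\|+\|e\|\le2F$, which is (F2).

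We use the following *queueing rule*. Suppose cumulative requests $r_{it}$ and a cumulative supply $v_t$ are nonnegative and nondecreasing in $t$. In each period, assign the available supply to outstanding requests in a fixed order. The cumulative assignments $w_{it}$ are nondecreasing, depend only on the data up to $t$, and satisfy
$$w_{it}\le r_{it},\qquad \sum_iw_{it}=\min\Big\{v_t,\sum_ir_{it}\Big\}.$$

Given $Y\in\mathcal C$, apply the rule with requests $Y_{it}$ for $0\le i\le n$ and supply $C_t$, and call the assignments $\hat Y_{it}$. By (2.1), $\sum_i\hat Y_{it}=C_t$. So the increments of $\hat Y$ sum to $B_t$, and those with $i\ge1$ are feasible orders. Also $\sum_i(Y_{it}-\hat Y_{it})=e_t$, and the holding and backlog costs are $\kappa$-Lipschitz. Therefore these orders cost at most $F(Y)$.

Conversely, a feasible policy and its idle capacity form an adapted plan in $\mathcal C$ with $e=0$, and $F$ equals the cost of the policy. So the two problems have the same value.

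With independent periods, $x_{is}+D_{is}$ is independent of $D_{is}$ under any policy. The expected cost is then at least $\mathbb E|x_{is}|\ge\min_a\mathbb E|a-D_{is}|$, which gives (F3). ∎

## B Proof of Lemma 3.1

Condition on $\omega$ and on the earlier pools. Then $U$ is a fixed function, and its values on the $m$ extensions are independent draws from its conditional law. Class 1 follows from Hoeffding's inequality.

For the other classes we use two standard facts [BBL05, §3]. If a class of events realizes at most $S$ patterns on any $m$ points, then the largest deviation between empirical and true probabilities has mean at most $2\sqrt{2\ln(2S)/m}$. That deviation exceeds its mean by more than $x$ with probability at most $e^{-2mx^2}$. Its $L^q$ norm is therefore $O(\sqrt{(\ln(2S)+q)/m})$.

A function in class 2 is a mixture of indicators of half-lines, for which $S\le2m+2$.

For class 3, the sampled values $Y_{jr}$ cut $\mathbb R^G$ into at most $(m+1)^{|G|}$ half-open boxes. Within a box, the first condition is constant at each sample point, and the second is an affine inequality in $z$. By Sauer's lemma, $m$ such inequalities realize at most $(m+1)^{|G|}$ patterns. So $S\le(m+1)^{2|G|}$, and both deviations are small.

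Finally, $W$ does not depend on the pools. By Minkowski's inequality, the $L^q$ norm of $\mathbb E[\zeta W]$ over the pools is at most $N^{O(1)}m^{-1/3}\mathbb EW$. By Markov's inequality, a random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}\le\delta$. ∎

## C Proof of Lemma 3.3

We treat each row separately and add the certificates, so we drop the index $i$.

**The plan.** Put $X_0=0$. If $Y_t\le X_{t-1}$, put $X_t=X_{t-1}$. Otherwise, let $X_t$ be the solution $z\in[X_{t-1},Y_t]$ of
$$Y_t-z=\hat{\mathbb E}_t\sum_{r>t}\big[(z-Y_r)^+-(X_{t-1}-Y_r)^+\big]. \tag{C.1}$$
The left side decreases to zero, and the right side is nondecreasing from zero. Both are piecewise linear, so the solution is unique and can be computed in polynomial time.

The plan $X$ is adapted and monotone, and $X_t\le\max_{s\le t}Y_s\le\overline Y_t$. Every extension has $Y_r\ge\underline Y_t$ for $r>t$, so the right side of (C.1) vanishes when $z\le\underline Y_t$. Hence $X_t\ge\underline Y_t$.

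For $t<r$, define
$$d_t=(Y_t-X_t)^+,\qquad w_r=(X_r-Y_r)^+,\qquad \Delta_{tr}=(X_t-Y_r)^+-(X_{t-1}-Y_r)^+ .$$
Step $r$ never raises the row above $Y_r$, so $w_r=\sum_{t<r}\Delta_{tr}$. Also $d_t=\hat{\mathbb E}_t\sum_{r>t}\Delta_{tr}$ for every $t$.

Given the history at step $t$, the quantity $\Delta_{tr}$ is a monotone function of $Y_r$ with values in $[0,\overline Y_t-\underline Y_t]$. Lemma 3.1(2) gives $\mathbb E\sum_td_t\preceq\mathbb E\sum_rw_r$. Therefore
$$\mathbb E\|X-Y\|=\mathbb E\sum_td_t+\mathbb E\sum_rw_r\preceq2\,\mathbb E\sum_rw_r. \tag{C.2}$$

**The certificate.** With the convention $0/0=0$, put
$$\mu_{tr}=\frac{\Delta_{tr}}{d_t+w_r},\qquad \ell(Z)=\sum_{t<r}\mu_{tr}(Z_t-Z_r).$$

Suppose $\Delta_{tr}>0$. Then $Y_t-Y_r=d_t+w_{tr}$, where $w_{tr}=\sum_{s\le t}\Delta_{sr}\le w_r$. Consequently, when $w_r>0$,
$$\sum_{t<r}\mu_{tr}(Y_t-Y_r)\ge\frac1{w_r}\sum_{t<r}\Delta_{tr}w_{tr}\ge\frac1{w_r}\int_0^{w_r}v\,dv=\frac{w_r}2.$$
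Together with (C.2), this gives $\mathbb E\|X-Y\|\preceq4\,\mathbb E\ell(Y)$.

The coefficient of $Z_t$ in $\ell$ is $\sum_{r>t}\mu_{tr}-\sum_{s<t}\mu_{st}$. The second sum lies in $[0,1]$, because $\sum_{s<t}\Delta_{st}=w_t$. The first sum is nonnegative and at most
$$\sum_{r>t}\frac{\Delta_{tr}}{d_t+\Delta_{tr}} .$$
The empirical mean of this expression is at most 1, because $d_t=\hat{\mathbb E}_t\sum_{r>t}\Delta_{tr}$. Each of its terms is a monotone function of $Y_r$ with values in $[0,1]$. By Lemma 3.1(2), its true conditional mean is at most 1 plus a small term. So $\ell$ is a 1-certificate. ∎

## D Proof of Lemma 3.4

We treat each group $G$ separately, add the certificates, and leave the other rows unchanged. Let $Y_t\in\mathbb R^G$ denote a column, and let $\vee$ denote the coordinatewise maximum. For $z\in\mathbb R^G$, put
$$R_r(z)=\Big(C_r-\sum_{j\in G}(z_j\vee Y_{jr})\Big)^+,\qquad 
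\partial_{it}(z)=\sum_{r\ge t}\mathbf 1[Y_{ir}\le z_i]\,\big(1-\theta\,\mathbf 1[R_r(z)>0]\big).$$
The function $\partial_{it}$ is the right derivative in $z_i$ of
$$\sum_{r\ge t}\Big[\sum_{j\in G}(z_j\vee Y_{jr})+\theta R_r(z)\Big],$$
and it is nondecreasing in $z_j$ for every $j\ne i$. By Lemma 3.1(2) and (3), the error
$$\zeta_t=\max_i\sup_z\big|\hat{\mathbb E}_t\partial_{it}(z)-\mathbb E_t\partial_{it}(z)\big|$$
of the first pass is small.

**The plan (first pass).** Put $X_0=0$. At step $t$, start from $z=X_{t-1}\vee Y_t$. For each $i\in G$ in turn, increase $z_i$ until the first moment at which
$$R_t(z)=0\quad\text{or}\quad\hat{\mathbb E}_t\partial_{it}(z)\ge0 .$$
Let $X_t$ be the final vector. As a function of $z_i$, the estimate $\hat{\mathbb E}_t\partial_{it}$ is a right-continuous step function with at most $2mT$ breakpoints. So the first moment exists and can be found in polynomial time.

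The plan $X$ is adapted and monotone, and $X\ge Y$. Raising later coordinates cannot decrease $\partial_{it}$, so
$$R_t(X_t)>0\quad\Longrightarrow\quad\hat{\mathbb E}_t\partial_{it}(X_t)\ge0\ \text{ for all }i\in G. \tag{D.1}$$

After any actual increase of $z_i$, we have $\sum_jz_j\le C_t\le\sum_j\overline Y_{jt}$ and $z\ge\underline Y_t$. Hence $z_i\le\overline Y_{it}+W$. Since $\overline Y$ is monotone, $X$ is near the corridor.

If $\theta=1$, then $\partial_{it}\ge0$ and nothing is raised. If $\theta>T$ and $R_t(z)>0$, then $\partial_{it}(z)\le T-\theta<0$, so step $t$ ends with no deficit. This proves part 3.

**Proof of part 1.** Let $\Psi(Y)=\sum_{i,r}Y_{ir}+\theta R(Y)$. Let $Y^{(t)}$ have columns $X_r$ for $r\le t$ and $X_t\vee Y_r$ for $r>t$. Then $Y^{(0)}=Y$ and $Y^{(T)}=X$.

The difference $\Psi(Y^{(t)})-\Psi(Y^{(t-1)})$ is the integral of the derivatives $\partial_{it}$ along the path that $z$ follows in step $t$. This path is determined by the history at step $t$, and its length is at most the initial deficit, which is at most $W$. Along it, $\hat{\mathbb E}_t\partial_{it}<0$ for the coordinate being raised, so $\mathbb E_t\partial_{it}\le\zeta_t$. Summing over $t$ gives $\mathbb E\Psi(X)\preceq\mathbb E\Psi(Y)$. Since $X\ge Y$ and $R(X)\ge0$, part 1 follows.

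**No further increase is profitable.** Put $a_t=\theta\,\mathbf 1[R_t(X_t)>0]$. Fix $i\in G$, and define
$$V_t=\mathbb E_t\sum_{r\ge t}\mathbf 1[X_{ir}=X_{it}]\,(1-a_r).$$
This is the net cost of adding one unit to row $i$ until its next increase. With $V_{T+1}=0$, monotonicity of $X$ gives
$$V_t=1-a_t+\mathbb E_t\big[\mathbf 1[X_{i,t+1}=X_{it}]\,V_{t+1}\big]. \tag{D.2}$$
We claim that
$$V_t\ge-\mathbb E_t\sum_{r\ge t}\zeta_r. \tag{D.3}$$

If $a_t=0$, this follows from (D.2) by backward induction. Suppose $a_t>0$. Let $\sigma$ be the first $r>t$ with $X_{ir}>X_{it}$, or $T+1$ if there is none. We split the sum $\partial_{it}(X_t)$ at $\sigma$.

* *Terms with $r<\sigma$.* Here $Y_{ir}\le X_{ir}=X_{it}$ and $R_r(X_t)\ge R_r(X_r)$. So each term is at most $1-a_r$, and these terms have conditional expectation at most $V_t$.
* *Terms with $r\ge\sigma$, when $Y_{i\sigma}>X_{it}$.* These vanish, because $Y$ is monotone.
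* *Terms with $r\ge\sigma$, when $Y_{i\sigma}\le X_{it}$.* In this case step $\sigma$ raised coordinate $i$. Let $z$ be the vector just before that increase. Then $z\ge X_t$, $z_i=X_{it}$ and $\hat{\mathbb E}_\sigma\partial_{i\sigma}(z)<0$. The terms sum to $\partial_{i\sigma}(X_t)\le\partial_{i\sigma}(z)$, whose conditional expectation at step $\sigma$ is at most $\zeta_\sigma$.

The value of $\sigma$, the case that applies, and $z$ are all known at step $\sigma$. Hence $\mathbb E_t\partial_{it}(X_t)\le V_t+\mathbb E_t\sum_{r>t}\zeta_r$. By (D.1), the left side is at least $-\zeta_t$. This proves (D.3).

**The certificate (second pass).** Write $u\approx v$ if $u-v$ is small. The second pass computes the empirical version $\hat V_t$ of $V_t$. By Lemma 3.1(1) and (D.3),
$$\hat V_t^+\approx\hat V_t\approx V_t.$$
Put $\nu_{i1}=\nu_{i,T+1}=0$, and define
$$v_t=(\hat V_t-1+a_t)^+,\qquad \pi_t=\min\Big\{1,\frac{a_t+\nu_{it}}{v_t}\Big\},\qquad \nu_{i,t+1}=\pi_t\,\mathbf 1[X_{i,t+1}=X_{it}]\,\hat V_{t+1}^+\quad(t<T),$$
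with $\pi_t=1$ when $v_t=0$. The $\nu_{it}$ are adapted and lie in $[0,T]$. Doing this for every $i\in G$, we set
$$\ell(Z)=\sum_ta_t\Big(C_t-\sum_{i\in G}Z_{it}\Big)+\sum_{i\in G}\sum_{t\ge2}\nu_{it}(Z_{i,t-1}-Z_{it}).$$

The coefficient of $Z_{it}$ is $g_{it}=-(a_t+\nu_{it}-\nu_{i,t+1})$. For $t<T$, equation (D.2) gives
$$\mathbb E_t\big[\mathbf 1[X_{i,t+1}=X_{it}]\,\hat V_{t+1}^+\big]\approx\hat V_t-1+a_t .$$
The left side is nonnegative, so it is also $\approx v_t$. Therefore
$$\mathbb E_t\nu_{i,t+1}\approx\pi_tv_t=\min\{v_t,\ a_t+\nu_{it}\}.$$
This holds for $t=T$ as well, because $v_T=0$. It follows that
$$-\mathbb E_tg_{it}\approx(a_t+\nu_{it}-v_t)^+. \tag{D.4}$$
The right side is nonnegative. Since $\nu_{it}\le\hat V_t^+$ and $v_t\ge\hat V_t-1+a_t$, it is at most $1+\hat V_t^+-\hat V_t\approx1$. So $\ell$ is a 1-certificate.

**Proof of part 2.** The multiplier $\nu_{it}$ vanishes whenever $X_{it}>X_{i,t-1}$, so $\ell(X)=\theta R(X)$. For adapted $Y'\le X$ near the corridor, (D.4) gives
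$$\mathbb E\ell(X)-\mathbb E\ell(Y')=\mathbb E\sum_{i,t}(\mathbb E_tg_{it})(X_{it}-Y'_{it})\preceq0 .\qquad∎$$

## E Proof of Theorem 3.5

Lemma 3.3 gives a monotone plan $X^0$ and a 1-certificate $\ell'$. Lemma 3.4 with $\theta=1$ leaves $X^0$ unchanged and gives a 1-certificate $\ell_0$. For $j=1,\dots,J$, apply Lemma 3.4 to $X^{j-1}$ with $\theta=2^j$ to obtain $X^j$ and $\ell_j$. Since $T<2^J\le2T$, the plan $X=X^J$ lies in $\mathcal C$.

By parts 1 and 2 of Lemma 3.4,
$$\mathbb E\|X^j-X^{j-1}\|\preceq2^j\,\mathbb ER(X^{j-1})\preceq2\,\mathbb E\ell_{j-1}(X^0).$$
So the $2J$-certificate $\ell''=2\sum_{j<J}\ell_j$ satisfies $\mathbb E\|X-X^0\|\preceq\mathbb E\ell''(X^0)$. Using (3.2) and Lemma 3.3, we obtain
$$\mathbb E\|X-Y\|\preceq\mathbb E\ell''(Y)+(2J+1)\,\mathbb E\|X^0-Y\|\preceq\mathbb E\big[\ell''(Y)+4(2J+1)\ell'(Y)\big].$$
Take $\ell=\ell''+4(2J+1)\ell'$, which is a $(10J+4)$-certificate. ∎

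## F Proof of Theorem 4.1

We first analyze the update in one coordinate.

**Claim.** *Let an interval contain $0$ and $z$, and let $s>0$, $\eta\le1/2$ and $|f_k|\le1$. Let $u_1=0$, and let $u_{k+1}$ be the projection of $u_k-\eta f_k(|u_k|+s)$ onto the interval. Then*
$$\sum_{k=1}^Kf_k(u_k-z)\le\frac{|z|}\eta\ln\Big(1+\frac{|z|}s\Big)+2\eta\sum_{k=1}^K\big(2|u_k|+|z|+s\big).$$

*Proof.* Let $\psi(u)=\int_z^u\frac{v-z}{|v|+s}\,dv$. This function is nonnegative, and it decreases as $u$ moves toward $z$. So the projection does not increase it. Also $\psi(0)\le|z|\ln(1+|z|/s)$.

Put $d=|u_k|+s$. If $|v-u_k|\le\eta d$, then $|v|+s\ge d/2$, and
$$\Big|\frac{v-z}{|v|+s}-\frac{u_k-z}d\Big|\le2\eta\Big(1+\frac{|u_k-z|}d\Big).$$
Integrating over the step gives
$$\psi(u_{k+1})-\psi(u_k)\le-\eta f_k(u_k-z)+2\eta^2\big(d+|u_k-z|\big).$$
Summing over $k$ proves the claim. ∎

Apply the claim to each entry, with $u_k=Y^k_{it}-c_{it}$, $z=Z_{it}-c_{it}$, $f_k=\hat g^k_{it}/\Gamma$ and $s=s_{it}$. Entries with $s_{it}=0$ contribute nothing, and for the others $|z|/s\le1/\gamma$. By the choice of $K$, on every path,
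$$\frac1K\sum_k\langle\hat g^k,Y^k-Z\rangle\le\Gamma\eta\Big(3\|Z-c\|+\frac4K\sum_k\|Y^k-c\|+2\gamma W\Big). \tag{F.1}$$

Define
$$\phi_k=\mathbb EF(Y^k)+M\,\mathbb E\|X^k-Y^k\|,\qquad \phi=\frac1K\sum_k\phi_k,\qquad F_Z=\mathbb EF(Z).$$
The set $\mathcal C$ is convex, so $X\in\mathcal C$. By (F1), $\mathbb EF(X)\le\phi$.

**The left side of (F.1).** Theorem 3.5, convexity, and $\ell_k(Z)\le0$ give
$$\phi_k\preceq\mathbb E\big[F(Y^k)+M\ell_k(Y^k)\big]\le F_Z+\mathbb E\langle g^k,Y^k-Z\rangle .$$
Since $Y^k$ and $Z$ are adapted, we may replace $g^k_{it}$ by $\mathbb E_{it}g^k_{it}$. This quantity lies in $[-\Gamma,\Gamma]$ up to a small term, because $\ell_k$ is an $\alpha$-certificate. By Lemma 3.1(1), it therefore differs from $\hat g^k_{it}$ by a small term. As $\|Y^k-Z\|\le W$, we conclude that
$$\phi_k\preceq F_Z+\mathbb E\langle\hat g^k,Y^k-Z\rangle. \tag{F.2}$$

**The right side of (F.1).** The point $c_{it}$ minimizes $\hat{\mathbb E}_{it}|\cdot-\Sigma_{it}|$ over an interval that contains $Z_{it}$. The function $y\mapsto|c_{it}-y|-|Z_{it}-y|$ is monotone, and its range has length at most $2W$. So Lemma 3.1(2) and (F2) give
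$$\mathbb E\|c-\Sigma\|\preceq\mathbb E\|Z-\Sigma\|\le\chi F_Z.$$
By (F2) and the triangle inequality,
$$\mathbb E\|Z-c\|\preceq2\chi F_Z,\qquad \mathbb E\|Y^k-c\|\preceq\chi(\phi_k+F_Z). \tag{F.3}$$

**Conclusion.** Combining (F.1)–(F.3) with $\Gamma\eta=\epsilon/(20\chi)$ yields
$$\phi\preceq\Big(1+\frac\epsilon2\Big)F_Z+\frac\epsilon5\,\phi+\frac\gamma{10}\,\mathbb EW .$$
Hence $\phi\preceq(1+\epsilon)F_Z+\frac\gamma8\mathbb EW$. By the last part of Lemma 3.1, a suitable $m=N^{O(1)}$ makes the hidden error at most $\frac\gamma2\mathbb EW$ with probability at least $1-\delta$.

The number of passes is $O(KJ)=O(\chi^2M^2\epsilon^{-2}\log^4N)$, and each uses $m$ seeds. The running time follows from (3.1). ∎

## G Proof of Lemma 4.2

Put $L=5\chi MT$ and $\beta=1/(16L^2H^2)$. We use the inequality of [Mas90]: an empirical distribution function built from $k$ samples has uniform error greater than $x$ with probability at most $2e^{-2kx^2}$.

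**A nominal demand path.** From a first batch of samples, let $d_{is}$ be an empirical median of $D_{is}$, and put $\xi=D-d$. From a second batch, let $r$ be the smallest number such that the empirical probability of $\|\xi\|>r$ is at most $\beta/2$.

With $N_0^{O(1)}\ln(2/\delta)$ samples, all the empirical distribution functions involved are accurate to within $\beta/4$, with probability at least $1-\delta$. We assume this from now on.

Each $D_{is}$ is then at least $d_{is}$ with probability at least $1/4$, and at most $d_{is}$ with probability at least $1/4$. So $|a-d_{is}|\le4\,\mathbb E|D_{is}-a|$ for every $a$. By (F3), $\mathbb E|\xi_{is}|\le5\,\mathrm{OPT}$. We also have $\mathbb P(\|\xi\|\ge r)\ge\beta/4$. Therefore
$$\mathbb E\|\xi\|\le5|I|H\cdot\mathrm{OPT},\qquad \mathbb P(\|\xi\|>r)\le\beta,\qquad r\le\frac4\beta\,\mathbb E\|\xi\|. \tag{G.1}$$

**A nominal plan.** Define a map $\Pi$ from plans into $\mathcal C$ in two steps. First, replace each entry by $Y'_{it}=\max\{0,Y_{i1},\dots,Y_{it}\}$. Second, in one designated row $i$ of each group $G$, replace $Y'_{it}$ by
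$$\max\Big\{Y'_{it},\ \max_{t'\le t}\Big(C_{Gt'}-\sum_{j\in G\setminus\{i\}}Y'_{jt'}\Big)\Big\}.$$

The map $\Pi$ fixes $\mathcal C$ and preserves adaptedness. Each entry of $\Pi Y$ is a 1-Lipschitz function of the entries decided no later than it, in its own row or, for a designated row, in its group. Hence $\Pi$ is $2T$-Lipschitz.

Put $P=\Pi\Sigma(d)$ and $\rho=r/\beta+\|P-\Sigma(d)\|$. For any $Y\in\mathcal C$, properties (F1) and (F2) give
$$\|P-\Sigma(d)\|\le(1+2T)\|Y-\Sigma(d)\|\le(1+2T)\chi\big(F(Y,D)+MT\|\xi\|\big).$$
Take expectations and minimize over adapted $Y$. Together with (G.1), this shows that $\rho\le N_0^{O(1)}\mathrm{OPT}$.

**An unconstrained problem.** For a plan $u$, put
$$\Phi(u,\xi)=F\big(\Pi(P+u),d+\xi\big)+\|P+u-\Pi(P+u)\|+\|\xi\|+\rho .$$
This function is $L$-Lipschitz. The triangle inequality through $\Pi(P+u)$ and $\Sigma(d)$, together with (F1) and (F2), gives
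$$\Phi\ge\rho,\qquad \|u\|+\|\xi\|\le L\,\Phi(u,\xi),\qquad \Phi(0,0)\le(M+1)\rho. \tag{G.2}$$

Let $u_s$ collect the entries decided in period $s$, and let $z_s=(u_1,\xi_1,\dots,\xi_{s-1},u_s)$. Starting from $\bar U_H=\bar U^0_H=\Phi$, define
$$U_s(z_s)=\mathbb E\,\bar U_s(z_s,\xi_s),\qquad \bar U_{s-1}=\min_{u_s}U_s,$$
$$U^0_s(z_s)=\bar U^0_s(z_s,0),\qquad \bar U^0_{s-1}=\min_{u_s}U^0_s .$$
Thus $U_s$ is the true value function, and $U_s^0$ is the value when all remaining demands are nominal. All these functions are $L$-Lipschitz. By (G.2), both $U_s(z)$ and $U^0_s(z)$ are at least $\max\{\rho,\|z\|/L\}$.

The minima are therefore attained, and minimizers can be selected measurably. Since the periods are independent, minimizing $U_s$ in every period defines an adapted plan $u^*$ that minimizes $\mathbb E\Phi$.

Put $Z=\Pi(P+u^*)$. Comparing $u^*$ with $Y-P$ for any adapted $Y\in\mathcal C$ shows that $\mathbb EF(Z)\le\mathbb EF(Y)$. So $\mathbb EF(Z)=\mathrm{OPT}$.

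**The two value functions almost differ by a constant.** We claim that there are constants $k_s$ with
$$|U_s(z)-k_s-U^0_s(z)|\le\epsilon_s\,U^0_s(z)\ \text{ for all }z,\qquad \epsilon_s=\frac{H-s+1}{4H^2}. \tag{G.3}$$

We argue backward in $s$. A bound of this form is preserved by minimization. So it holds for $\bar U_s$ and $\bar U^0_s$ with factor $\epsilon_{s+1}$, trivially when $s=H$ and by induction otherwise.

The quantity $U_s(z)-\bar U_s(z,0)$ differs from its value at $z=0$ by
$$\mathbb E\big[\bar U_s(z,\xi_s)-\bar U_s(z,0)-\bar U_s(0,\xi_s)+\bar U_s(0,0)\big].$$
By the Lipschitz property and (G.1), the absolute value of this expression is at most
$$2L\,\mathbb E\min\{\|z\|,\|\xi_s\|\}\le2L(r+\beta\|z\|)\le2L\beta(\rho+\|z\|)\le4L^2\beta\,U^0_s(z)=\frac{U^0_s(z)}{4H^2}.$$
This proves (G.3).

**The corridor.** Let $z_s^*$ be the trajectory under $u^*$. Since $u^*_s$ minimizes $U_s$ and $\epsilon_s\le1/(4H)$, inequality (G.3) shows that $u^*_s$ minimizes $U_s^0$ up to a factor $\frac{4H+1}{4H-1}\le1+\frac1H$. Hence $U_1^0(z_1^*)\le(1+\frac1H)\Phi(0,0)$, and for $s\ge2$,
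$$U^0_s(z^*_s)\le\Big(1+\frac1H\Big)\Big(U^0_{s-1}(z^*_{s-1})+L\|\xi_{s-1}\|\Big).$$
It follows that, on every path,
$$\|z^*_s\|\le\rho_s:=3L\Big(\Phi(0,0)+L\sum_{s'<s}\|\xi_{s'}\|\Big).$$

Since $\Pi P=P$, we obtain $|Z_{it}-P_{it}|\le\rho_{t+o_i}$. Define
$$\overline Y_{it}=P_{it}+\rho_{t+o_i},\qquad \underline Y_{it}=\max_{t'\le t}\,(P_{it'}-\rho_{t'+o_i})^+ .$$
These plans are adapted, monotone and computable in polynomial time, and $\overline Y\in\mathcal C$. The corridor contains $Z$, because $Z$ is monotone. Finally, $W\le2|I|T\rho_H$, so $\mathbb EW\le N_0^{O(1)}\mathrm{OPT}$ by (G.1) and (G.2). ∎

## H Proof of Theorem 2.5

We prove the analogue of Lemma 2.2 with $M=2\kappa\lambda^3$ and $\chi=2\lambda$.

**The tracking problem.** Let $Y_{it}$ be the sum of the first $t$ planned orders of item $i$. Each plant forms a group with one additional idle row. Its targets are its cumulative capacities, and $e_{Gt}=\sum_{i\in G}Y_{it}-C_{Gt}$.

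The planned stock at the end of the period in which the $t$-th order arrives is
$$x_{jt}=x_{j0}+Y_{jt}-\sum_ia_{ji}Y_{it}\ \text{ for a component},\qquad x_{it}=x_{i0}+Y_{it}-\sum_{s\le o_i+L_i+t}D_{is}\ \text{ for an end item}.$$
Define
$$F=\sum_{i,t}h_{it}x_{it}^++\sum_{\text{end }i,\ t}b_{it}x_{it}^-+\kappa\lambda^2\sum_t\Big(\sum_G|e_{Gt}|+\sum_{\text{comp. }j}x_{jt}^-\Big).$$

The matrix $\mathrm{Id}-A$ and its inverse have $\ell_1$ operator norm at most $\lambda$. This gives (F1). Let $\Sigma$ be the plan with $x=0$ and $e=0$. The item rows of $Y-\Sigma$ have norm at most $\lambda\|x\|$, and the idle rows have norm at most $\|e\|+\lambda\|x\|$. This gives (F2). The plan of a feasible policy lies in $\mathcal C$, and $F$ equals the cost of the policy.

**Converting a plan.** Given an adapted $Y\in\mathcal C$, we construct $\hat Y\le Y$ from upstream to downstream. Write $d=Y-\hat Y$.

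At each plant, use the queueing rule as in Appendix A. The capacities are respected, and the items of the plant satisfy $\sum_id_{it}\le e_{Gt}$.

For a component $j$, apply the rule with requests $a_{ji}Y_{it}$ and supply $x_{j0}+\hat Y_{jt}$. The unserved amounts $v_{jit}$ satisfy $\sum_iv_{jit}\le x_{jt}^-+d_{jt}$. For an item $i$ with inputs, put
$$\hat Y_{it}=\min_{j:\,a_{ji}>0}\big(Y_{it}-v_{jit}/a_{ji}\big).$$
This plan is monotone and keeps component stocks nonnegative. It is adapted, because all users of $j$ have the same offset $o_j+L_j$. Since $a_{ji}\ge1$, we have $d_{it}\le\sum_jv_{jit}$.

Let $w_i\le\lambda$ be the number of items on the longest chain that starts at $i$ and runs downstream. Then $w_i\le w_j-1$ whenever $a_{ji}>0$, so
$$\sum_iw_id_{it}\le\lambda\sum_Ge_{Gt}+\sum_{\text{comp. }j}(w_j-1)(x_{jt}^-+d_{jt}).$$
Moving the terms $(w_j-1)d_{jt}$ to the left gives
$$\sum_id_{it}\le\lambda\Big(\sum_Ge_{Gt}+\sum_{\text{comp. }j}x_{jt}^-\Big).$$
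Replacing $Y$ by $\hat Y$ changes the stocks by at most $\lambda\sum_{i,t}d_{it}$ in norm. Hence the true cost of $\hat Y$ is at most $F(Y)$, and the tracking problem has value $\mathrm{OPT}$.

**Completing the proof.** For (F3), fix a demand $D_{is}$ and put $t=\min\{T,s-o_i\}$. The entry $Y_{it}$ is decided before $D_{is}$ is observed, and $D_{is}$ appears in $x_{it}$. With independent periods, $x_{it}+D_{is}$ is therefore independent of $D_{is}$, and the argument of Appendix A applies.

For dependent periods, note that a feasible policy has $Y_{it}\le x_{j0}+Y_{jt}$ whenever $a_{ji}>0$. Following a chain back to a plant shows that all entries of its plan lie in $[0,Q]$.

The two proofs in §4 now apply, with $\chi^2M^2=16\kappa^2\lambda^8$. ∎

## I Proof of Lemma 2.6

Take a graph with vertices $1,\dots,v$ and $e\ge1$ edges, and an integer $k\ge0$ such that every cut has at most $k+1$ edges. We show how to decide whether some cut has $k+1$ edges. Doing so for $k=e-1,e-2,\dots$, until the answer is yes, computes the maximum cut, which is $\mathbf{NP}$-hard.

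Put $T=v+1$, $c=(2e+1)T$ and $\Lambda=10\lceil\rho\rceil c$. The instance is as follows.

* Each edge $\{u,w\}$ gives two products, $(u,w)$ and $(w,u)$, each with initial stock 1.
* In period $u\le v$, a fair bit $\sigma_u$ is drawn. For each neighbor $w$ of $u$, product $(u,w)$ has demand $\sigma_u$ and product $(w,u)$ has demand $1-\sigma_u$.
* One more product, numbered 0, has no initial stock and has demand 1 in period $T$. All other demands are zero.
* The capacities are $B_1=1$, $B_T=k+1$, and zero in between.
* All cost rates are 1, except that $h_{0,1}=\Lambda$ and $b_{iT}=2^v\Lambda^2$ for all $i$.

Without production, product $(u,w)$ ends with backlog $(\sigma_u-\sigma_w)^+$. These backlogs add up to the size of the cut $\sigma$. Let $q$ be the first-period order of product 0.

*Case 1: every cut has at most $k$ edges.* Producing only in period $T$ clears all backlogs, so $\mathrm{OPT}\le c$. A policy with $q\ge1/2$ costs at least $\Lambda/2>\rho c$.

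*Case 2: some cut $\sigma$ has $k+1$ edges.* Taking $q=1$ and clearing the backlogs in period $T$ shows that $\mathrm{OPT}\le\Lambda+c$. Now suppose $q<1/2$. The outcomes $\sigma$ and $1-\sigma$ put disjoint sets of products in backlog. In one of them, the backlogged products received at most $(1-q)/2$ units in period 1. In that outcome, the final backlog is at least
$$(k+1)-\frac{1-q}2+(1-q)-B_T=\frac{1-q}2>\frac14.$$
The outcome has probability $2^{-v}$, so the expected cost is at least $\Lambda^2/4>\rho(\Lambda+c)$.

Thus a $\rho$-optimal policy has $q\ge1/2$ exactly when some cut has $k+1$ edges. ∎
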